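# Certifying a second regime in nonparametric temporal causal models can take a tower of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable hypotheses, the regimes of a temporal causal model are identifiable from its exact distribution. We determine how long one time series must be before a test can certify that it has more than one regime. We study lag-one location-scale models on $d$ variables. The single-regime explanations to be excluded may have any graph and arbitrarily rough mechanisms, but each noise term must contain a unit Gaussian component. The data come from two known regimes, each lasting at least a quarter of the series. These regimes have bounded mechanisms, a common causal order and a fixed separation, and their noise is a unit Gaussian plus a symmetric variable.

For every such pair and large $d$, the required length is $\exp(\Theta(\kappa^d))$ for homoscedastic Gaussian noise of variance $\kappa>1$. It is $\exp\exp(\Theta((2/\beta)^d))$ for stretched-exponential tails of index $\beta<2$, and a tower of exponentials of height $d\pm O(1)$ for polynomial tails with finite variance. The last two rates allow bounded heteroscedasticity. If the single-regime explanations have no instantaneous edges, $\exp(O(d))$ samples suffice. The lower bounds come from stationary models that use their instantaneous edges as a hidden feedback code.

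## 1 Introduction

Methods for causal discovery in non-stationary time series often split the series into regimes and learn one graph for each. The number of regimes $K$ is then part of the scientific conclusion. Reporting $K=2$ says that the mechanisms changed, while reporting $K=1$ says that one fixed system produced all the data.

FANTOM, by Rahmani and Frossard [1], estimates $K$ for nonparametric structural equation models (SEMs) with lagged and instantaneous edges and with non-Gaussian or heteroscedastic noise. Its authors prove that $K$ is identifiable when the regime densities belong to a linearly independent family. They leave finite-sample bounds open and point to the non-convexity of their objective.

We show that there is also a statistical obstacle, which applies to every algorithm, and we determine its size. A stationary model can imitate a regime change by storing the current regime in its own state. Noise corrupts the stored bit at every step, so the model must protect the bit without visibly altering the data. Instantaneous edges make this protection very effective. Each variable sees the noisy values of the variables before it, so one time step provides about $d$ uses of a Gaussian channel *with feedback*.

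Our contributions concern lag-one models with a Gaussian noise floor and no smoothness bound.

- For every pair of regimes with bounded mechanisms, a common causal order and one of three noise types, we construct a stationary real-analytic model that imitates the change between them. Depending on the noise tails, the imitation survives for a doubly exponential, triply exponential or tower-type number of steps.
- For regimes with a fixed separation, we give a test that attains all three rates. It is valid without smoothness or mixing assumptions on the single-regime model.
- We show that instantaneous edges cause these rates: without them a single exponential suffices. We also give a six-variable Gaussian example that needs more than $10^{20}$ samples.

**Related work.** Identifiability of regimes is studied in [1, 2, 3, 4], and most recently, with nonlinear instantaneous effects, by Hulsman et al. [5]. These results concern exact distributions. Banerjee et al. [6] consistently estimate the number of change points of a Markov chain under regeneration assumptions. Rathod et al. [7] study linear models with temporal heterogeneity, where Student tails cost covariance-based estimators a constant factor.

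The closest negative result is Ryabko's [8]. He uses slowly switching two-state chains to show that homogeneity of unrestricted Markov chains cannot be tested consistently at a controlled level. We borrow the idea of rare switches. In our setting the noise floor makes testing possible, and the question is its cost.

Our constructions draw on feedback coding. The scheme of Elias [9] and of Schalkwijk and Kailath [10] has doubly exponentially small error. Zigangirov [11] obtained faster decay by sending large signals when the receiver is wrong. Gallager and Nakiboğlu [12] proved upper and lower bounds of tower type under an average power constraint. Here the channel output must have exactly a prescribed law, and the receiver does not know the offsets and gains applied to it. The first requirement is that of perfectly secure steganography [13], where feedback has also been used [15, 16]. Deriving a key from earlier output is an idea used by Christ et al. [14]. To our knowledge, the reduction from regime detection and the three tail-dependent rates are new.

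## 2 Problem formulation

**Notation.** We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The letter $Z$ always denotes a standard normal variable. The *overlap* of two laws is $1-\mathrm{TV}$, where TV is total variation distance. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=e^{\mathrm{tow}(n)}$. Positive constants $c,C$ may change from line to line and never depend on $d$ or $T$.

Each regime follows the SEM of [1] with lag one:

$$x_t^i=f^i\big(\mathbf{Pa}^i(<t),\mathbf{Pa}^i(t)\big)+g^i\big(\mathbf{Pa}^i(<t),\mathbf{Pa}^i(t)\big)\,\epsilon_t^i,\qquad i=1,\dots,d. \tag{1}$$

The lagged parents $\mathbf{Pa}^i(<t)$ are coordinates of $x_{t-1}$. The instantaneous parents $\mathbf{Pa}^i(t)$ are coordinates of $x_t$ and form an acyclic graph. The noises are independent, and their laws do not depend on $t$.

**Definition 2.1 (Single-regime models with a noise floor).** The class $\mathcal N$ consists of the stationary processes following (1) with any graph, any measurable $f^i$, any measurable $g^i\ge1$, and $\epsilon^i=Z^i+U^i$. Here $U^i$ is independent of $Z^i$ and has any law. The subclass $\mathcal N_{\rm lag}$ has no instantaneous edges.

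In particular, $\mathcal N$ contains all stationary heteroscedastic Gaussian models whose conditional variances are at least one.

**Assumption 2.2 (Admissible pair).** Two regimes $r\in\{+1,-1\}$ follow (1) with measurable mechanisms satisfying $|f^{i,r}|\le D$ and $1\le g^{i,r}\le\Gamma$. Their graphs may differ, but both respect the order $1,\dots,d$. Every noise has the law of an independent sum $\epsilon=Z+U$ with $U\sim\nu$. The law $\nu$ has an even, positive, continuous density $v$ of one of three types.

- **(G)** $\nu=N(0,\kappa-1)$ with $\kappa>1$, and $\Gamma=1$.
- **(S)** $-\log v(u)\asymp|u|^\beta$ as $|u|\to\infty$, with $0<\beta<2$.
- **(P)** $v(u)\asymp|u|^{-1-\alpha}$ as $|u|\to\infty$, with $\alpha>2$.

The Laplace law has type (S), and Student laws with finite variance have type (P). We write $p_\epsilon$ for the density of $\epsilon$.

Each regime has a unique stationary law (Appendix D.2). The *separation* of the pair is $\mathrm{TV}(\mu_+,\mu_-)$, where $\mu_r$ is the stationary law of $(x_{t-1},x_t)$ in regime $r$.

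Let $T$ be a positive multiple of 4. Let $P_{\tau,h}$ be the law of $x_0,\dots,x_T$ when $x_0=h$, regime $+1$ acts for $t\le\tau$, and regime $-1$ acts for $t>\tau$. We take $T/4\le\tau\le3T/4$, so the minimum duration in the persistence assumption of [1] is $T/4$.

**Definition 2.3 (Certification).** A test *certifies a second regime* against a class $\mathcal C$ if it rejects with probability at most $0.05$ under every member of $\mathcal C$, and at least $0.9$ under every $P_{\tau,h}$. The test may depend on the pair. We write $T^*(\mathcal C)$ for the least $T$ at which such a test exists.

An estimator of $K$ with these error guarantees gives such a test, so it needs at least $T^*$ samples.

## 3 Feedback-code approach to imitating a regime change

### 3.1 Hidden codes

Fix a regime $r$, a previous state $h$ and a first coordinate $x^1$. We generate the other coordinates by

$$y_i=U_i+Z_i,\qquad x^i=f_i+g_i\,y_i,\qquad i=2,\dots,d. \tag{2}$$

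Here $f_i,g_i$ are the mechanisms of regime $r$ evaluated at $(h,x^{<i})$, and the $Z_i$ are independent. We are free to choose the inputs $U_i$.

**Definition 3.1 (Hidden code).** A hidden code consists of a random key $\omega$ independent of the $Z_i$, measurable encoders $U_i=U_i(\omega,r,h,x^{<i})$, and a measurable decoder $\hat r(\omega,x)\in\{\pm1\}$. It has *error* $p$ if, for every $(r,h,x^1)$:

1. averaged over the key, $U_i$ has conditional law $\nu$ given $y_2,\dots,y_{i-1}$;
2. $\Pr(\hat r\ne r)\le p$.

By the first condition, an observer without the key sees exactly the conditional law of regime $r$. The decoder does not see $h$, because it will run one time step later, when $h$ has left the lag window.

**Proposition 3.2 (From codes to stationary models).** *Suppose that an admissible pair has a hidden code with error $p$. Then $T^*(\mathcal N)>1/(20p)$. The same bound holds for the subclass of uniformly ergodic models with bounded real-analytic $f^i$ and $g^i$.*

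The model reads a key from a fixed table, indexed by a fine discretization of $x_t^1$. At each step it decodes the previous regime, flips it with probability about $1/T$, and encodes the result. In case (G) it has homoscedastic Gaussian noise. The proof is in Appendix B.

### 3.2 Code construction

**Voting.** A bounded number of coordinates give the decoder a tentative answer. Its error is small conditionally on the observed outputs.

**Correction.** Through the instantaneous edges, the encoder knows whether the tentative answer is wrong. It reserves the tail of the input law for this rare event. A smaller error permits a larger correction signal, which in turn gives a smaller error. In case (G), we send a single correction signal and refine it linearly.

**Proposition 3.3 (Reliability of hidden codes).** *There are $c,C,d_0$, depending only on $(\nu,D,\Gamma)$, such that every admissible pair with $d\ge d_0$ has a hidden code with error $p$ satisfying*

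$$\log\frac1p\ \ge\ \begin{cases}c\,\kappa^d&\text{in case (G)},\\ \exp\big(c(2/\beta)^d\big)&\text{in case (S)},\\ \mathrm{tow}(d-C)&\text{in case (P)}.\end{cases}$$

The proof is in Appendix C.

### 3.3 A matching test

The test compares the frequency of one event in the first and last quarters of the series. It also checks that large values of each coordinate are about as rare as the two regimes predict. A single-regime model that passes these checks can seldom send large correction signals. It therefore forgets its state at a quantifiable rate and cannot keep the two quarters different. Appendix D gives the details.

## 4 Sample complexity results

Our main theorem holds for every admissible pair with a given separation, including pairs with very simple mechanisms.

**Theorem 4.1 (Length needed to certify a second regime).** *Fix $\nu,D,\Gamma$ and $\Delta>0$. There are $c,C,d_0$ such that every admissible pair with $d\ge d_0$ and separation at least $\Delta$ satisfies the following bounds.*

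| Noise | Lower bound on $T^*(\mathcal N)$ | Upper bound on $T^*(\mathcal N)$ |
|---|---|---|
| (G) | $\exp(c\kappa^d)$ | $\exp(C\kappa^d)$ |
| (S) | $\exp\exp\big(c(2/\beta)^d\big)$ | $\exp\exp\big(C(2/\beta)^d\big)$ |
| (P) | $\mathrm{tow}(d-C)$ | $\mathrm{tow}(d+C)$ |

*The lower bounds do not depend on $\Delta$. They hold already against uniformly ergodic models with bounded real-analytic mechanisms.*

Thus a finite-sample guarantee for $K$ over the nonparametric SEMs of [1] cannot beat these rates, even after a noise floor is added. The next result locates the cause.

**Theorem 4.2 (No instantaneous edges).** *Under the assumptions of Theorem 4.1, $T^*(\mathcal N_{\rm lag})\le\exp(Cd)$ for all three noise types.*

The effect is already large in small dimension.

**Theorem 4.3 (An explicit Gaussian bound).** *Take an admissible pair of type (G). Suppose that $m\ge1$ variables other than the first have no lagged parents and have the same mechanism in both regimes. Then*

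$$T^*(\mathcal N)>\tfrac1{20}\exp(\kappa^m/5).$$

*If the condition $g^i\ge1$ in Definition 2.1 is relaxed to $g^i>0$, no finite length suffices for this pair.*

For example, take six variables with noise variance $\kappa=4$. Let an edge $x^1\to x^2$ with a bounded mechanism appear at the change, and let the other four variables be white noise. Certifying this change takes more than $10^{20}$ samples.

## 5 Conclusion

For lag-one models with a Gaussian noise floor and no smoothness bound, a change between two separated admissible regimes can be certified from one finite series. The necessary length ranges from a double exponential to a tower in $d$, according to the noise tails. Instantaneous edges and heavy-tailed noise, both permitted in [1], are responsible for this growth. A guarantee at practical lengths therefore needs further quantitative restrictions on the single-regime models.

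## A Limitations

The imitating models depend on $T$ and are highly oscillatory. The lower bounds do not apply to classes with a fixed bound on smoothness or network size, so they do not conflict with the experiments in [1]. We treat only lag one. The lower bounds require a common causal order, and the Gaussian lower bound requires homoscedastic true regimes.

## B Proof of Proposition 3.2

Let $T\le1/(20p)$, and fix a test with power at least $0.9$ under every $P_{\tau,h}$. We construct a member of $\mathcal N$ that it rejects with probability above $0.05$.

**Step 1: the model.** Choose $M$ such that $\xi:=d\,\nu(|U|>M)\le0.001/T$. Put $p'=p+\xi$, so that $Tp'\le0.051$. Write $[u]_M$ for $u$ clipped to $[-M,M]$.

Let $J\in\{\pm1\}$ be independent of the key, with $\Pr(J=-1)=1/T$. Let $s=(s_k)_{k\in\mathbb Z}$ be a table of independent copies of $(\omega,J)$. For an integer $N$, define

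$$(\omega(x),J(x))=s_{\lfloor Nx^1\rfloor},\qquad R(x)=J(x)\,\hat r(\omega(x),x).$$

For a fixed table, let $h=x_{t-1}$ and $r_t=R(h)$. With $f_i,g_i$ the mechanisms of regime $r_t$, generate

$$x_t^1=f_1+g_1\epsilon_t^1,\qquad x_t^i=f_i+g_i\big[U_i(\omega(x_t),r_t,h,x_t^{<i})\big]_M+g_iZ_t^i\quad(i\ge2).$$

Since $\omega(x_t)$ depends only on $x_t^1$, this is a time-homogeneous SEM of the form (1). Its means are bounded by $D+\Gamma M$, and its scales lie in $[1,\Gamma]$.

The densities $\varphi$ and $p_\epsilon$ are positive, continuous and $O((1+|y|)^{-2})$. Hence every SEM with these noises and bounds has a transition density between a fixed positive function and a fixed integrable function. These two functions do not depend on $h$, $N$ or $s$.

The lower function gives overlap $\eta_*>0$ between any two transition laws. So the kernel contracts total variation by $1-\eta_*$. It is uniformly ergodic, and its stationary version belongs to $\mathcal N$.

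**Step 2: fresh keys.** Choose $n$ such that both $(1-\eta_*)^n$ and $(1-2/T)^n$ are at most $0.001$. Start the chain at $x_{-n}=0$. For every table, the law of $x_0,\dots,x_T$ is then within $0.001$ of its stationary version.

The conditional density of $x_t^1$ is at most one. A table entry is therefore reused by time $T$ with probability at most $(n+T)^2/N$. Choose $N$ to make this at most $0.001$.

Averaged over tables, the started chain is thus within $0.001$ of the *ideal process*, which uses an independent pair $(\omega_t,J_t)$ at each time. In that process, $r_{t+1}=J_t\,\hat r(\omega_t,x_t)$.

**Step 3: the test rejects the ideal process.** At each step, given the past, the decoder errs with probability at most $p'$. Hence the conditional probability that $r_{t+1}\ne r_t$ lies in $[1/T,\,1/T+p']$. It follows that

$$\Pr(r_{t+1}=1)\ge \frac1T+\Big(1-\frac2T-p'\Big)\Pr(r_t=1).$$

Iterating $n$ times gives $\Pr(r_1=1)\ge(2+Tp')^{-1}-0.001\ge0.486$.

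Condition on $x_0$ and on $r_1=1$. Using the same keys and noises, couple the ideal process to the *perfect process*, which does not clip and sets $r_{t+1}=J_tr_t$. They differ by time $T$ with probability at most $Tp'$.

Given the $J_t$, the perfect process follows regime $r_t$ exactly at time $t$, by condition 1 of Definition 3.1. Consider the event that exactly one of $J_1,\dots,J_{T-1}$ equals $-1$, and that its index $\tau$ lies in $[T/4,3T/4]$. Its probability is at least

$$\frac T2\cdot\frac1T\Big(1-\frac1T\Big)^{T-1}\ge\frac1{2e}.$$

Given this event and $\tau$, the perfect process has law $P_{\tau,x_0}$. So the test rejects the ideal process with probability at least

$$0.486\,\Big(\frac{0.9}{2e}-0.051\Big)>0.055.$$

By Step 2, some fixed table gives a stationary model that is rejected with probability above $0.053$.

**Step 4: analytic mechanisms.** Let $Q$ be the kernel of this model and $\pi$ its stationary law. Convolve each mean and scale function, in its own arguments, with a Gaussian of width $\sigma$. The results are real-analytic, obey the same bounds, and converge almost everywhere as $\sigma\to0$.

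Let $Q^\sigma,\pi^\sigma$ be the new kernel and stationary law. By Scheffé's lemma, $\mathrm{TV}(Q_h^\sigma,Q_h)\to0$ for almost every $h$. The densities of $\pi^\sigma$ share an integrable upper bound, so

$$e_\sigma:=\int\mathrm{TV}(Q_h^\sigma,Q_h)\,\pi^\sigma(dh)\to0.$$

Contraction gives $\mathrm{TV}(\pi^\sigma,\pi)\le e_\sigma/\eta_*$. The stationary path laws therefore differ by at most $e_\sigma/\eta_*+Te_\sigma$. For small $\sigma$, the rejection probability still exceeds $0.05$. ∎

## C Proof of Proposition 3.3

Fix $(r,h,x^1)$, so that $y_{\le i}$ and $x^{\le i}$ determine each other. The key is a sequence of independent uniform variables. Every random choice below uses a new one. Encoders may use $r$, $h$ and the earlier $y_j$, while decoders use only the key and $x$.

A code on coordinates $2,\dots,i$ has *conditional error* $p$ if it satisfies condition 1 on these coordinates and its decoder $\hat r(\omega,x^{\le i})$ satisfies, almost surely,

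$$\rho:=\Pr(\hat r\ne r\mid y_{\le i})\le p.$$

By Bayes' formula, $\rho$ is a measurable function of $(r,h,x^{\le i})$, so later encoders may use it.

Put

$$\Pi(u,y)=\Pr(U>u\mid\epsilon=y)=\frac1{p_\epsilon(y)}\int_u^\infty\varphi(y-w)v(w)\,dw.$$

This function is continuous. It is strictly increasing in $y$, because $\varphi(y'-w)/\varphi(y-w)$ is strictly increasing in $w$ when $y'>y$.

### C.1 Voting

**Lemma C.1.** *For every $p_0>0$ there is $k=k(p_0,\nu,D,\Gamma)$ such that $k$ coordinates suffice for conditional error $p_0$.*

*Proof.* Fix $z\in\mathbb R$. The function $u\mapsto\Pi(u,z)-\nu(U>u)$ tends to zero at $\pm\infty$. It decreases strictly on the bounded interval $\{u:\varphi(z-u)\ge p_\epsilon(z)\}$ and increases strictly outside it. So it has a unique zero $u(z)$, which lies in that interval. Uniqueness and local boundedness imply that $u(z)$ is continuous.

Define $m_z(y)=\Pi(u(z),y)-\Pi(u(z),z)$. This function increases in $y$ and has the sign of $y-z$. By compactness there is $\gamma>0$ such that

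$$|m_z(y)|\ge\gamma\quad\text{whenever }|z|\le D+2\Gamma\text{ and }|y-z|\ge1.$$

At coordinate $i$, draw from the key a fair sign $S$ and a uniform threshold $\theta\in\{0,2\Gamma\}$. Put $z_\theta=(\theta-f_i)/g_i$. The encoder draws $U_i$ from the probability density

$$v(u)\Big(1+rS\big(\mathbf 1\{u>u(z_\theta)\}-\nu(U>u(z_\theta))\big)\Big).$$

Averaging over $S$ gives $v$, so condition 1 holds. Given everything earlier, $(S,\theta,y_i)$ has density

$$\tfrac14\,p_\epsilon(y_i)\big(1+rS\,m_{z_\theta}(y_i)\big).$$

The numbers $z_\theta$ depend on the earlier steps only through $y_{<i}$. Multiplying these densities shows that the $k$ pairs $(S,\theta)$ are independent given all $k$ outputs.

The decoder records the vote $V_i=S\,\mathrm{sgn}(x^i-\theta)=S\,\mathrm{sgn}(y_i-z_\theta)$. The two values of $z_\theta$ are at least 2 apart, so

$$\mathbb E[rV_i\mid y]=\tfrac12\sum_\theta|m_{z_\theta}(y_i)|\ge\gamma/2.$$

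By Hoeffding's inequality, the majority vote has conditional error at most $e^{-k\gamma^2/8}$. ∎

### C.2 The correction signal

**Lemma C.2.** *Suppose that a code on coordinates $2,\dots,i$ has conditional error $p<1$. Let $\Lambda$ be a symmetric law with a density, and let $a$ satisfy $\Lambda(|w|>a)=p$. Using a fair sign $S$ from the key, the encoder can generate $W$ such that:*

- *given $y_{\le i}$, the law of $W$ is $\Lambda$;*
- *$SW\ge0$ if $\hat r=r$, and $SW<-a$ if $\hat r\ne r$.*

*Proof.* Let $\Lambda_0$ be the law of $|w|$ under $\Lambda$, and let $\Lambda_1$ be $\Lambda_0$ conditioned on $(a,\infty)$.

If $\hat r\ne r$, draw $A\sim\Lambda_1$ and set $W=-SA$. Otherwise draw $A$ from $(\Lambda_0-\rho\Lambda_1)/(1-\rho)$ and set $W=SA$. The latter is a probability law because $\rho\le p$.

Given $y_{\le i}$, the two cases have probabilities $\rho$ and $1-\rho$, so $A\sim\Lambda_0$. The independent sign $S$ makes $W$ symmetric. ∎

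### C.3 Gaussian noise

We use Elias's recursion [9]. Let $W_0$ be standard normal given the earlier outputs. Number the next $n$ coordinates $j=1,\dots,n$, and set

$$U_j=\sqrt{\kappa-1}\,W_{j-1},\qquad W_j=\sqrt\kappa\,\Big(W_{j-1}-\frac{\sqrt{\kappa-1}}{\kappa}\,y_j\Big).$$

Here $W_j$ is the standardized residual from regressing $W_{j-1}$ on $y_j$. By induction it is standard normal and independent of all outputs so far. Thus condition 1 holds, and

$$W_0=\sum_{j=1}^nc_jy_j+\kappa^{-n/2}W_n,\qquad c_j=\sqrt{\kappa-1}\;\kappa^{-(j+1)/2}. \tag{3}$$

Let $a=2+2D\sum_{j\ge1}c_j$. Apply Lemma C.1 with $p_0=2\bar\Phi(a)$, using $k$ coordinates. Obtain $W_0$ from Lemma C.2 with $\Lambda=N(0,1)$. Run the recursion on the remaining $n=d-1-k$ coordinates.

The decoder computes $\hat W=\sum_jc_jx^j$ and reverses its tentative answer if $S\hat W<-a/2$. An error requires $|\hat W-W_0|>a/2$. Since $|x^j-y_j|\le D$, equation (3) then forces $|W_n|>\kappa^{n/2}$. The error is therefore at most

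$$2\bar\Phi(\kappa^{n/2})\le\exp(-\kappa^n/2).$$

This proves case (G).

### C.4 Heavier tails

**Lemma C.3.** *In cases (S) and (P), there is $a_0=a_0(\nu,D,\Gamma)$ with the following property. If a code has conditional error $\nu(|U|>a)$ with $a\ge a_0$, one more coordinate gives conditional error $\exp(-a^2/(64\Gamma^2))$.*

*Proof.* Take $a_0\ge4D$. Use the signal of Lemma C.2 with $\Lambda=\nu$ as the next input $U$, and let $y$ and $x=f+gy$ be the outputs. The decoder reverses its answer if $Sx<-a/2$. Put $b=a/(4\Gamma)$.

If the old answer was right, a new error implies $SU\ge0$ and $Sy\le-b$. If it was wrong, a new error implies $SU<-a$ and $Sy\ge-3a/4$. So the error event is contained in

$$\bigcup_{\sigma=\pm1}\Big(\{\sigma U\ge0,\ \sigma y\le-b\}\cup\{\sigma U<-a,\ \sigma y\ge-3a/4\}\Big).$$

This event depends only on $(U,y)$. Given the earlier outputs, that pair has the law of $(U,U+Z)$ with $U\sim\nu$. By symmetry and the monotonicity of $\Pi$, its probability given all the outputs is at most

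$$2\Pi(0,-b)+2\Pi(a,3a/4)\le\frac{2\varphi(b)}{p_\epsilon(b)}+\frac{2\varphi(a/4)}{p_\epsilon(3a/4)}.$$

Since $p_\epsilon(y)\ge\varphi(1)\int_y^{y+1}v$, we have $p_\epsilon(y)\ge e^{-o(y^2)}$. The right side is thus at most $\exp(-a^2/(32\Gamma^2)+o(a^2))$, which proves the lemma. ∎

Write the conditional error as $e^{-\ell}$. Lemma C.1 makes $\ell$ exceed any given constant using a bounded number $k$ of coordinates. Apply Lemma C.3 to each of the remaining $n=d-1-k$ coordinates, and write $\ell'$ for the value after one application.

In case (S), $\nu(|U|>a)\ge e^{-Ca^\beta}$ for large $a$. Hence $\ell'\ge c\,\ell^{2/\beta}$ for some $c\le1$. The quantity $\log\ell+(\log c)/(2/\beta-1)$ is multiplied by at least $2/\beta$ at each step. Starting it above one gives $\log\ell\ge(2/\beta)^n$ at the end.

In case (P), $\nu(|U|>a)\ge ca^{-\alpha}$ for large $a$. Hence $\ell'\ge c\,e^{2\ell/\alpha}$, and so $\ell'/\alpha\ge e^{\ell/\alpha}$ once $\ell$ is large. At the end, $\ell\ge\mathrm{tow}(n)$.

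In both cases $\ell$ increases, so the condition $a\ge a_0$ persists. This completes the proof of Proposition 3.3. ∎

## D Proofs of the theorems

The lower bounds in Theorem 4.1 follow from Propositions 3.2 and 3.3. For the upper bounds, we first show that overlap between the states that a chain usually visits is enough to control its time averages.

### D.1 Averages over states with overlap

**Lemma D.1.** *Let $Q$ be a Markov kernel. Let $\mathcal H$ be a measurable set such that $Q_h$ and $Q_{h'}$ have overlap at least $\eta>0$ for all $h,h'\in\mathcal H$. For each measurable $u:\mathbb R^d\to[0,1]$ there is $\bar u\in[0,1]$ such that, for every initial law,*

$$\Big\|\max_{t\le T}\Big|\sum_{j=0}^{t-1}\mathbf 1_{\mathcal H}(x_j)\big(u(x_j)-\bar u\big)\Big|\Big\|_{L^2}\le\frac{2\sqrt T}\eta.$$

*If $\mathcal H=\mathbb R^d$, one can take $\bar u$ to be the stationary mean of $u$.*

*Proof.* Assume that $\mathcal H$ is nonempty, and fix $h_0\in\mathcal H$. Let $\tilde Q_h$ be the law of the next visit to $\mathcal H$ from $h$, with $h_0$ substituted if there is none. The successive visits to $\mathcal H$ form an initial segment of a $\tilde Q$-chain $Y_1,Y_2,\dots$

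The law $\tilde Q_h$ is obtained by applying a fixed kernel to $Q_h$. So $\tilde Q$ also has pairwise overlap at least $\eta$, and hence a unique stationary law. Let $\bar u$ be the mean of $u$ under this law.

The function $w=\sum_{k\ge0}(\tilde Q^ku-\bar u)$ has oscillation at most $1/\eta$ and solves the Poisson equation $w-\tilde Qw=u-\bar u$. Therefore

$$\sum_{k=1}^l\big(u(Y_k)-\bar u\big)=w(Y_1)-w(Y_{l+1})+\sum_{k=1}^l\big(w(Y_{k+1})-\tilde Qw(Y_k)\big).$$

The last sum is a martingale whose increments have variance at most $1/(4\eta^2)$. By Doob's inequality, the maximum absolute value of the left side over $l\le T$ has $L^2$ norm at most $(1+\sqrt T)/\eta$. ∎

### D.2 The test

Each true regime has transition density at least

$$\prod_{i=1}^d\ \inf_{|f|\le D,\ 1\le g\le\Gamma}\ g^{-1}p_\epsilon\big((x^i-f)/g\big).$$

It thus has pairwise overlap at least $c_0^d$ on all of $\mathbb R^d$, for some $c_0>0$, and a unique stationary law. Put $\delta=\Delta/48$.

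**Lemma D.2.** *Let $\mathcal A$ be a finite family of sets $A\subset\mathbb R^d$ with numbers $q_A>0$. Suppose that both true regimes give $A$ probability at most $q_A$ from every state.*

*Suppose also that, for each kernel $Q$ of a class $\mathcal C$, there are a subfamily $\mathcal A_Q$ and levels $\lambda_A>0$ such that $\sum_{A\in\mathcal A_Q}q_A/\lambda_A\le\delta$ and $Q$ has pairwise overlap at least $\eta$ on*

$$\mathcal H=\{h:Q_h(A)\le\lambda_A\text{ for all }A\in\mathcal A_Q\}.$$

*Then a second regime can be certified against $\mathcal C$ whenever*

$$T\ge C\Big(\sum_{A\in\mathcal A}q_A^{-2}+\Delta^{-2}\eta^{-2}+\Delta^{-2}c_0^{-2d}\Big).$$

*Proof.* Choose $B$ with $\mu_+(B)-\mu_-(B)\ge\Delta$. Define

$$\hat S=\sum_{t=1}^{T/4}\mathbf 1_B(x_{t-1},x_t)-\sum_{t=3T/4+1}^{T}\mathbf 1_B(x_{t-1},x_t),\qquad N_A=\sum_{t=1}^T\mathbf 1_A(x_t).$$

The test rejects if $\hat S\ge T\Delta/8$ and $N_A\le2Tq_A$ for all $A\in\mathcal A$.

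Under any law, $N_A-\sum_t\Pr(x_t\in A\mid x_0,\dots,x_{t-1})$ has mean zero and variance at most $T/4$. Let $E$ be the event that each of these differences is at most $Tq_A$ in absolute value. Then $\Pr(E^c)\le\sum_A1/(4Tq_A^2)$.

*Power.* Under $P_{\tau,h}$, all count checks pass on $E$. Apply Lemma D.1 in each of the two quarters, with $\mathcal H=\mathbb R^d$ and $u(h')=\Pr((h',x_t)\in B\mid x_{t-1}=h')$. The differences $\mathbf 1_B(x_{t-1},x_t)-u(x_{t-1})$ are bounded martingale increments. So $\hat S$ differs from $\frac T4(\mu_+(B)-\mu_-(B))$ by at most $C\sqrt T\,c_0^{-d}$ in $L^2$. Chebyshev's inequality gives the required power.

*Level.* Fix $Q$ in $\mathcal C$. If $E$ holds and the checks pass, then $\sum_tQ_{x_{t-1}}(A)\le3Tq_A$ for every $A$. Consequently

$$\#\{t\le T:x_{t-1}\notin\mathcal H\}\le\sum_{A\in\mathcal A_Q}\frac{3Tq_A}{\lambda_A}\le\frac{T\Delta}{16}.$$

Define $u$ as above using $Q$, and take $\bar u$ from Lemma D.1. Replace each indicator in $\hat S$ by $u(x_{t-1})-\bar u$. The constants cancel between the two quarters, and the remaining error is a martingale with $L^2$ norm at most $\sqrt T$.

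The terms with $x_{t-1}\in\mathcal H$ are a signed sum of three partial sums from Lemma D.1. Each other term is at most one in absolute value. Thus, when $E$ holds and the checks pass, $\hat S\le T\Delta/16+\Xi$ for a random variable with $\|\Xi\|_{L^2}\le7\sqrt T/\eta$. The rejection probability is therefore at most

$$\Pr(E^c)+\frac{112^2}{T\Delta^2\eta^2}.$$

This is at most $0.05$ when $C$ is large. ∎

### D.3 From observable tails to overlap

The next lemma adapts the converse of Gallager and Nakiboğlu [12], with tail bounds in place of their power constraint.

**Lemma D.3.** *Let $Q$ be the kernel of a model in $\mathcal N$, with its variables numbered in one of its causal orders. Given $0\le a_j\le b_j$, put*

$$\eta_0=1,\qquad\eta_j=\eta_{j-1}\bar\Phi(a_j),\qquad\lambda_j=\tfrac14\eta_{j-1}\bar\Phi(b_j-a_j).$$

*Then $Q$ has pairwise overlap at least $\eta_d$ on the states $h$ that satisfy $Q_h(|x^j|>b_j)\le\lambda_j$ for all $j$.*

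*Proof.* For $g\ge1$, the variable $gZ$ has the law of $Z'+\sqrt{g^2-1}\,Z''$. So we may generate $x^j=M_j+Z_j'$, where $Z_j'$ is standard normal and independent of $(x^{<j},M_j)$. Then

$$Q_h(|x^j|>b_j)\ge\Pr(|M_j|>a_j)\,\bar\Phi(b_j-a_j).$$

Hence $\Pr(|M_j|>a_j)\le\eta_{j-1}/4$ at each of the stated states.

Couple the transitions from two such states one coordinate at a time. Suppose that the first $j-1$ coordinates agree with probability at least $\eta_{j-1}$. With probability at least $\eta_{j-1}/2$, they agree and both values of $M_j$ lie in $[-a_j,a_j]$.

Two unit normals with means in this interval have overlap at least $2\bar\Phi(a_j)$. A maximal coupling therefore makes the first $j$ coordinates agree with probability at least $\eta_j$. ∎

### D.4 Upper bounds in Theorem 4.1

Put $\ell_j=\log(1/\eta_j)$ and $\Psi(b)=\Pr(D+\Gamma|\epsilon|>b)$. We will choose $a_j,b_j$ recursively so that

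$$\log\frac{\bar\Phi(b_j-a_j)}{\Psi(b_j)}\ge\ell_{j-1}+j+\log\frac4\delta. \tag{4}$$

The test does not know the causal order of $Q$, so it checks all $d^2$ sets $\{|x^i|>b_j\}$, with bounds $q_{ij}=\delta2^{-j}\lambda_j$. By (4), $\Psi(b_j)\le q_{ij}$, as Lemma D.2 requires.

For a given $Q$, take the subfamily that pairs the $j$-th variable of its causal order with $b_j$. Then $\sum q_A/\lambda_A\le\delta$, and Lemma D.3 gives overlap $\eta_d$. For $a\ge0$ we have $\varphi(a+1)\le\bar\Phi(a)\le\frac12e^{-a^2/2}$, so

$$\log2+a_j^2/2\ \le\ \ell_j-\ell_{j-1}\ \le\ a_j^2/2+a_j+2. \tag{5}$$

In particular $j\le1+2\ell_{j-1}$. All our choices have $b_j\le Ca_j$. Lemma D.2 and (5) therefore give

$$\log T^*(\mathcal N)\le C\ell_d.$$

It remains to bound $\ell_d$.

**Case (G).** For $b\ge D$ we have $\Psi(b)\le\exp(-(b-D)^2/(2\kappa))$. Take $b_j=\kappa a_j/(\kappa-1)$. The left side of (4) is then at least $a_j^2/(2(\kappa-1))-Ca_j-2$. So (4) holds with

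$$a_j=\sqrt{2(\kappa-1)(\ell_{j-1}+j)}+C'$$

for a large constant $C'$. By (5),

$$\ell_j\le\Big(\sqrt{\kappa(\ell_{j-1}+j)}+C\Big)^2,\qquad\text{hence}\qquad\sqrt{\ell_j}\le\sqrt\kappa\,\sqrt{\ell_{j-1}}+C\sqrt j.$$

Since $\sum_j\sqrt j\,\kappa^{-j/2}<\infty$, we obtain $\ell_d\le C\kappa^d$.

**Case (S).** Here $\Psi(b)\le Ce^{-cb^\beta}$. Take $a_j=b_j=C'(\ell_{j-1}+j)^{1/\beta}$. Then (4) holds, and (5) gives $1+\ell_j\le C(1+\ell_{j-1})^{2/\beta}$. Therefore $\log(1+\ell_d)\le C(2/\beta)^d$.

**Case (P).** Here $\Psi(b)\le Cb^{-\alpha}$. Take $a_j=b_j=\exp(C'(\ell_{j-1}+j))$. Then (4) holds, and $1+\ell_j\le\exp(C(1+\ell_{j-1}))$. Choose $C_1\ge1$ with $C_1-C\ge\log C_1$. The numbers $w_j=C_1(1+\ell_j)$ satisfy $w_j\le e^{w_{j-1}}$, so $\ell_d\le\mathrm{tow}(d+C)$ after enlarging $C$.

This proves Theorem 4.1. ∎

### D.5 Proof of Theorem 4.2

In both true regimes, $\mathbb E[\|x_t\|^2\mid x_{t-1}]\le C_2d$ for a constant $C_2$. Put $b^2=4C_2d/\delta$. Use Lemma D.2 with the single set $A=\{\|x\|>b\}$, with $q_A=\delta/4$ and $\lambda_A=1/4$.

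For a model in $\mathcal N_{\rm lag}$, the next state can be generated as $x=M+Z'$, where $Z'\sim N(0,I_d)$ is independent of the whole vector $M$. This is where the absence of instantaneous edges is used.

By Markov's inequality, $\Pr(\|Z'\|>2\sqrt d)\le1/4$. So at every state with $Q_h(A)\le1/4$, we have $\|M\|\le b+2\sqrt d$ with probability at least $1/2$. Draw $M$ independently for two such states, and then couple the two Gaussians maximally. The overlap is at least

$$\tfrac14\cdot2\bar\Phi(b+2\sqrt d)\ge e^{-Cd}.$$

Lemma D.2 completes the proof. ∎

### D.6 Proof of Theorem 4.3

Draw a uniform variable $V$ from the key, and put

$$W^{+1}=\Phi^{-1}(V),\qquad W^{-1}=\Phi^{-1}\big((V+\tfrac12)\bmod1\big).$$

Both are standard normal. The interval between them has Gaussian mass $1/2$, so its length is at least $2\Phi^{-1}(3/4)>2\cdot0.67$.

Run the recursion of Appendix C.3 on the $m$ shared coordinates, starting from $W_0=W^r$. On every other coordinate $i\ge2$, draw $U_i\sim\nu$ independently from the key. Condition 1 holds.

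The shared mechanisms depend on neither $h$ nor $r$, so the decoder can compute their outputs $y_j$ exactly. It chooses whichever of $W^{+1},W^{-1}$ is closer to $\sum_jc_jy_j$. By (3), its error is at most

$$2\bar\Phi(0.67\,\kappa^{m/2})\le\exp(-\kappa^m/5).$$

Proposition 3.2 gives the first claim.

For the second, multiply the data by $b>1$. The pair remains admissible, with $b^2\kappa$ in place of $\kappa$ and $bD$ in place of $D$. Rescaling the imitating model back gives a model whose scales are at least $1/b$, which belongs to the relaxed class. The lower bound becomes $\exp((b^2\kappa)^m/5)/20$, and it tends to infinity with $b$. ∎
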